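\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}_T}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\lin}[1]{\langle #1\rangle}
\DeclareMathOperator{\smax}{smax}

\title{Local SGD Makes Gradients Small at a Nearly Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In local SGD, $K$ workers take $T$ stochastic gradient steps each and average their
iterates at least every $H$ steps. On smooth, $\mu$-strongly convex problems with noise
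variance $\sigma^2$, the method is known to reduce the objective gap to
$O(\sigma^2/(\mu KT))$. For the gradient norm, a stronger measure of error, its known
guarantees lose a polynomial factor in the condition number $\kappa$.

We show that cooling down the stepsize removes this polynomial loss. The last iterate
reaches squared gradient norm $O(\sigma^2\log^2(2\kappa)/(KT)+\kappa H\sigma^2/T^2)$ and
keeps the best known rate for the objective gap. Even for one worker this improves on the
previous best bound for any algorithm, which has a factor $\log^3\kappa$.

We also prove that every stochastic first-order method must pay a factor
$(\log\kappa/\log\log\kappa)^2$, however much it communicates. The previous lower bound
had a single logarithm. Hence the exponent of the logarithm is two, and local SGD attains it.
\end{abstract}

\section{Introduction}

Stochastic gradient descent (SGD) minimizes a function $f\colon\R^d\to\R$ by the updates
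\[
 x_{t+1}=x_t-\eta_t g_t ,
\]
where $\eta_t>0$ is a stepsize and $g_t$ is an unbiased estimate of $\nabla f(x_t)$.
With $K$ workers one can average $K$ estimates in each step, at the price of one round
of communication per step. \emph{Local SGD} saves most of these rounds. Each worker
updates its own iterate, and the iterates are averaged after at most $H$ steps.

Stich~\cite[Theorem~2.2]{stich} proved that the saving need not slow down convergence.
Let $f$ be $L$-smooth and $\mu$-strongly convex, let $\kappa=L/\mu$, and let the stochastic
gradients have variance at most $\sigma^2$ and second moment at most $G^2$. Up to lower
order terms, his theorem bounds the error of a weighted average $\hat x_T$ of the iterates by
\begin{equation}\label{eq:stich}
 \E f(\hat x_T)-f^\star=O\Big(\frac{\sigma^2}{\mu KT}+\frac{\kappa G^2H^2}{\mu T^2}\Big).
\end{equation}
Later work replaced $G^2H^2$ by $\sigma^2H$, up to logarithmic factors~\cite{sk,wood20}.

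The first term of~\eqref{eq:stich} is optimal in the worst case, but it may not be all
that $KT$ samples can give. These samples suffice to estimate one gradient with squared
error $\sigma^2/(KT)$. One can therefore hope to find a point with
$\norm{\nabla f(x)}^2\approx\sigma^2/(KT)$. Since
\begin{equation}\label{eq:sandwich}
 2\mu\,(f(x)-f^\star)\le\norm{\nabla f(x)}^2\le 2L\,(f(x)-f^\star),
\end{equation}
such a point also has objective gap $O(\sigma^2/(\mu KT))$, and a much smaller gap if the
curvature of $f$ around the minimizer exceeds $\mu$. In the other direction a factor
$\kappa$ is lost, and we will see that $\hat x_T$ really does lose it.

We show that local SGD finds such a point up to a factor $\log^2\kappa$, and that this
factor is essentially unavoidable for any method.

\subsection{Contributions}

As in~\cite{stich}, we minimize a finite sum
\[
 f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad x^\star\in\arg\min_x f(x),\qquad f^\star=f(x^\star),
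\]
where $f$ is $L$-smooth and, unless stated otherwise, $\mu$-strongly convex. The components
only have to be differentiable, with
\begin{equation}\label{eq:var}
 \E_i\norm{\nabla f_i(x)-\nabla f(x)}^2\le\sigma^2 .
\end{equation}
The upper bounds use~\eqref{eq:var} only at the iterates. No bound $G$ is assumed.

\paragraph{Upper bound.} We give stepsizes for which the last iterate $\bar x_T$ of local
SGD satisfies, up to an exponentially decaying term, both
\begin{equation}\label{eq:intro}
 \E\norm{\nabla f(\bar x_T)}^2=O\Big(\frac{\sigma^2\log^2(2\kappa)}{KT}+\frac{\kappa H\sigma^2}{T^2}\Big)
 \quad\text{and}\quad
 \E f(\bar x_T)-f^\star=O\Big(\frac{\sigma^2}{\mu KT}+\frac{\kappa H\sigma^2}{\mu T^2}\Big)
\end{equation}
(Theorem~\ref{thm:main}). The first estimate is our main result. The second shows that
nothing is given up relative to~\eqref{eq:stich} and its successors. The update rule is
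unchanged, and only $O(\log(2\kappa))$ communication rounds are added.

\paragraph{Lower bound.} Every randomized algorithm that uses $KT$ stochastic gradients has
worst-case squared gradient norm $\Omega\big(\frac{\sigma^2}{KT}(\log\kappa/\log\log\kappa)^2\big)$
(Theorem~\ref{thm:lower}). Up to the factor $(\log\log\kappa)^2$, the two results close the gap
between one and three logarithms left by Foster et al.~\cite{foster}; see Table~\ref{tab}.

\begin{table}[h]
\centering
\begin{tabular}{ll}
\toprule
Result & Factor multiplying $\sigma^2/(KT)$\\
\midrule
Local SGD, from the objective gap~\cite{stich,sk,wood20} & $\kappa$\\
The same, restarted with a non-convex guarantee~\cite{az,kolo} & $\sqrt\kappa$\\
Recursive regularization with mini-batches~\cite{az,foster} & $\log^3\kappa$\\
\textbf{Local SGD, Theorem~\ref{thm:main}} & $\log^2\kappa$\\
\midrule
\textbf{Lower bound, Theorem~\ref{thm:lower}} & $(\log\kappa/\log\log\kappa)^2$\\
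Lower bound of~\cite{foster} & $\log\kappa$\\
\bottomrule
\end{tabular}
\caption{Leading term of the squared gradient norm for large $\kappa$. The lower bound
of~\cite{foster} is stated for convex functions, where $L\norm{x_0-x^\star}/\epsilon$ plays
the role of $\kappa$ and $\epsilon$ is the target gradient norm.}
\label{tab}
\end{table}

\subsection{Related Work}

The bounded gradient assumption of~\cite{stich} was removed by Stich and
Karimireddy~\cite{sk} and by Khaled et al.~\cite{khaled}. Woodworth et
al.~\cite[Theorem~2]{wood20} prove the second estimate in~\eqref{eq:intro} for an averaged
iterate, with an extra factor $\log(9+T/\kappa)$ in its last term. Spiridonoff et
al.~\cite{spir} avoid this logarithm and treat the last iterate, but lose a factor $\kappa$
in both terms. Glasgow et al.~\cite{glasgow} give sharp lower bounds for constant stepsizes
on convex problems. Recent refinements concern heterogeneous data~\cite{patel}, which we do
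not consider. Accelerated methods need fewer rounds than local SGD~\cite{yuan,wood21}, and
we do not claim that our number of rounds is optimal among all algorithms.

Gradient bounds for local SGD have mainly been studied for non-convex functions, where the
leading term is $\sigma\sqrt{L(f(x_0)-f^\star)/(KT)}$; see for instance~\cite{kolo}. Starting
such a run from $\hat x_T$, as Allen-Zhu~\cite{az} does for serial SGD, gives the second row
of Table~\ref{tab}.

The closest works are~\cite{az,foster}, which study the serial problem. Allen-Zhu adds to $f$
a sequence of quadratic regularizers of doubling strength and obtains the factor
$\log^3\kappa$. Foster et al.\ accelerate this scheme and prove a lower bound by a reduction
from noisy binary search. To our knowledge these are the best earlier bounds. We borrow
from~\cite{az} the idea of passing through $\log\kappa$ scales. In that analysis the errors of
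the scales are added by the triangle inequality. We use no regularizer and show that the
\emph{squares} of the errors add, which saves a logarithm.

Halving the stepsize in stages is known to benefit the objective gap of the last iterate of
SGD~\cite{ge,jain}. Our key estimate, Lemma~\ref{lem:gd}, is a discrete version of the
regularizing effect of gradient flows, due to Br\'ezis~\cite{brezis}; see
\cite[Section~4.3]{ags} for the form with squares. We prove it with a potential of the kind
used by Taylor and Bach~\cite{taylor}.

Our lower bound builds on the max-type functions of Nemirovski and Yudin~\cite{ny}, on random
rotations~\cite{ws,carmon}, and on oracles that reveal a new direction only with small
probability~\cite{arjevani,wood21}. The new ingredient is the way in which max-type functions
at different scales are linked.

\subsection{Outline}

Section~\ref{sec:alg} describes the method and states the convergence result, which is proved
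in Section~\ref{sec:proof}. Section~\ref{sec:example} gives an example on which the original
stepsizes and output lose the factor $\kappa$. Section~\ref{sec:lower} presents the lower
bound. All remaining proofs are in the appendix.

\section{Local SGD}\label{sec:alg}

All workers $k\in[K]$ start at $x_0^k=x_0$. Fix a set $\I\subseteq\{0,\dots,T\}$ of
synchronization times that contains $0$ and $T$. With independent uniform indices
$i_t^k\in[n]$, the iterates are
\begin{equation}\label{eq:alg}
 x_{t+1}^k=\begin{cases}
 x_t^k-\eta_t\nabla f_{i_t^k}(x_t^k), & t+1\notin\I,\\[2pt]
 \frac1K\sum_{h=1}^K\big(x_t^h-\eta_t\nabla f_{i_t^h}(x_t^h)\big), & t+1\in\I .
 \end{cases}
\end{equation}
We write $\operatorname{gap}(\I)$ for the largest distance between consecutive elements of
$\I$, and $\bar x_t=\frac1K\sum_k x_t^k$. The output is $\bar x_T$. The run ends with the
following phase.

\begin{definition}[cool-down]\label{def:cool}
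Let $1\le L\Gamma\le T/32$. The \emph{cool-down} with parameters $(T,\Gamma)$ has
$J=\lceil\log_2(2L\Gamma)\rceil$ stages. Stage $j\in[J]$ consists of $N_j$ steps
of~\eqref{eq:alg} with the constant stepsize $\tau_j/N_j$, where
\[
 \tau_j=2^{-j}\Gamma,\qquad N_j=\Big\lceil\frac{T}{12\min\{j^2,J\}}\Big\rceil .
\]
The beginning and the end of every stage belong to $\I$.
\end{definition}

Since $J\le 2L\Gamma\le T/16$, the cool-down takes at most
$J+\frac T{12}(\frac{\pi^2}6+1)\le T/3$ steps. Since $j^22^{-j}\le 9/8$, its stepsizes are at
most $13.5\,\Gamma/T\le 1/(2L)$.

\subsection{Noise in directions of high curvature}

The following informal discussion explains the schedule.

\paragraph{Stepsizes of order $1/(\mu t)$.} In a direction of curvature $L$, mini-batch SGD
with stepsize $\eta$ fluctuates with variance about $\eta\sigma^2/(LK)$. For
$\eta\approx1/(\mu T)$ the squared gradient is then about $\kappa\sigma^2/(KT)$. Averaging
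over time cancels these fluctuations when $f$ is quadratic, but in general it leaves a bias of
the same size.

\paragraph{Cooling down.} The stepsizes of stage $j$ sum to $\tau_j$. During this stage the
noise displaces the iterate by about $\tau_j\sigma/\sqrt{KN_j}$. We will show that the next
stage converts a displacement $r$ into an increase of at most $(r/\tau_{j+1})^2$ in the
squared gradient. So each stage costs about $\sigma^2/(KN_j)$, and $J$ stages of length $T/J$
cost $J^2\sigma^2/(KT)$. The first few stages are made longer in order to keep logarithms out
of the other terms.

\subsection{Convergence Result and Discussion}

Throughout, $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only.

\begin{theorem}\label{thm:main}
Let $f$ be $L$-smooth and $\mu$-strongly convex, assume~\eqref{eq:var}, and let $T\ge32\kappa$.
Run~\eqref{eq:alg} with $\operatorname{gap}(\I)\le H$. Let the final steps form the cool-down
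with parameters $(T,1/\mu)$, and in all earlier steps use
\[
 \eta_t=\frac4{\mu A_t},\qquad A_t=8\kappa+\max\{0,\,t-\lfloor T/3\rfloor\}.
\]
Then, with $J=\lceil\log_2(2\kappa)\rceil$,
\begin{align}
 \E\norm{\nabla f(\bar x_T)}^2&\le 8\mu^2\norm{x_0-x^\star}^2e^{-T/(6\kappa)}
   +\frac{288J^2\sigma^2}{KT}+O\Big(\frac{\kappa(H-1)\sigma^2}{T^2}\Big),\label{eq:grad}\\
 \E f(\bar x_T)-f^\star&\le 2\mu\norm{x_0-x^\star}^2e^{-T/(6\kappa)}
   +\frac{192\,\sigma^2}{\mu KT}+O\Big(\frac{\kappa(H-1)\sigma^2}{\mu T^2}\Big).\label{eq:val}
\end{align}
\end{theorem}

The gradient bound also improves the objective gap whenever $f$ is better conditioned near its
minimizer than it is globally.

\begin{corollary}[Local curvature]\label{cor:local}
In Theorem~\ref{thm:main}, suppose that $f(x)-f^\star\ge\frac\nu2\norm{x-x^\star}^2$ for
$\norm{x-x^\star}\le\varrho$. Let $\epsilon^2$ be the right-hand side of~\eqref{eq:grad}, and
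let $\delta\in(0,1)$ satisfy $\epsilon^2<\delta\nu^2\varrho^2/4$. Then
$f(\bar x_T)-f^\star\le2\epsilon^2/(\nu\delta)$ with probability at least $1-\delta$.
\end{corollary}

The leading term is now $J^2\sigma^2/(\nu KT)$ in place of $\sigma^2/(\mu KT)$, although the
algorithm knows neither $\nu$ nor $\varrho$. The cool-down itself needs no strong convexity.

\begin{corollary}[Convex functions]\label{cor:convex}
Let $f$ be convex and $L$-smooth, assume~\eqref{eq:var}, and let $\norm{x_0-x^\star}\le R$ and
$0<\epsilon\le LR$. There is
\[
 T=O\Big(\frac{LR}\epsilon+\frac{\sigma^2}{K\epsilon^2}\log^2\frac{2LR}\epsilon
   +\sigma\sqrt{\frac{LR(H-1)}{\epsilon^3}}\Big)
\]
such that the cool-down with parameters $(T,4R/\epsilon)$ and gap at most $H$, started at
$x_0$, returns a point $x$ with $\E\norm{\nabla f(x)}^2\le\epsilon^2$.
\end{corollary}

\begin{remark}[Mini-batches]
If every worker averages $b$ independent gradients in each step, all bounds hold with
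$\sigma^2/b$ in place of $\sigma^2$.
\end{remark}

In the comments below, $T$ is large enough for the exponential terms to be negligible.

\begin{description}[leftmargin=0.5cm]
\item[Convergence rate.] Combining~\eqref{eq:sandwich} with~\eqref{eq:val} would bound the
squared gradient by $O(\kappa\sigma^2/(KT)+\kappa^2H\sigma^2/T^2)$. The estimate~\eqref{eq:grad}
gains a factor $\kappa/J^2$ in the first term and a factor $\kappa$ in the second.

\item[Communication rounds.] For $H=1+\lfloor T/(\kappa K)\rfloor$ both bounds show linear
speedup in $K$, with $O(\kappa K)$ rounds. For~\eqref{eq:grad} alone,
$O(\kappa K/J^2)$ rounds suffice. Neither number depends on $T$.

\item[Extreme cases.] For $K=H=1$, Corollary~\ref{cor:convex} says that the last iterate of
plain SGD needs $O(LR/\epsilon+\sigma^2\epsilon^{-2}\log^2(2LR/\epsilon))$ samples. The
accelerated method of~\cite{foster} has a better first term, but $\log^3$ in the second.
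One-shot averaging is not covered, because the stages are synchronized.
\end{description}

\section{Proof Outline}\label{sec:proof}

Following~\cite{stich}, we study the average $\bar x_t$ at all times, whether or not it is
computed. Before the cool-down we compare it with $x^\star$. In each stage of the cool-down we
compare it with exact gradient descent, restarted from $\bar x_t$ at the beginning of the stage.
The lemmas in this section allow $\mu=0$. The first three are proved in
Appendix~\ref{app:upper}.

\paragraph{Bounding the deviation.} The workers stay close to their average. Estimates of this
type appear in~\cite{khaled,wood20}.

\begin{lemma}\label{lem:dev}
Suppose that $\operatorname{gap}(\I)\le H$, that $\eta_t\le\frac1{2L}$ for all $t$, and that
$(1-\mu\eta_t)\eta_{t-1}^2\le\eta_t^2$ for all $t\notin\I$. Then
$\frac1K\sum_k\E\norm{x_t^k-\bar x_t}^2\le2(H-1)\eta_t^2\sigma^2$.
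\end{lemma}

\paragraph{Tracking gradient descent.} As a result, the average follows any trajectory of
gradient descent.

\begin{lemma}\label{lem:track}
Under the assumptions of Lemma~\ref{lem:dev}, let $y_t$ be determined by the samples drawn
before step $t$, and let $y_{t+1}=y_t-\eta_t\nabla f(y_t)$. Then
\[
 \E\norm{\bar x_{t+1}-y_{t+1}}^2\le(1-\mu\eta_t)\,\E\norm{\bar x_t-y_t}^2+\delta_t,
 \qquad \delta_t:=\frac{\eta_t^2\sigma^2}K+4\eta_t^3L(H-1)\sigma^2 .
\]
\end{lemma}

\paragraph{Repairing a displacement.} If gradient descent starts near an arbitrary point $u$,
it ends at a point that is almost as good as $u$.

\begin{lemma}\label{lem:gd}
Let $f$ be convex and $L$-smooth, let $y_{t+1}=y_t-\eta\nabla f(y_t)$ with $0<\eta\le1/L$, and
let $\tau=N\eta$ with $N\ge1$. For every $u\in\R^d$,
\[
 \norm{\nabla f(y_N)}^2\le\norm{\nabla f(u)}^2+\frac{\norm{y_0-u}^2}{\tau^2},
 \qquad f(y_N)\le f(u)+\frac{\norm{y_0-u}^2}{2\tau}.
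\]
\end{lemma}

It is essential that the coefficient of $\norm{\nabla f(u)}^2$ is one and that there is no
cross term. We apply the lemma $J$ times, so a larger coefficient would produce a power of
$\kappa$, and a cross term would produce a third logarithm.

\paragraph{Chaining the stages.}

\begin{lemma}\label{lem:cool}
Run the cool-down with parameters $(T,\Gamma)$ and gap at most $H$ from a point $z_0$ with
$\E\norm{z_0-x^\star}^2\le D_0$. Its final point $z_J$ satisfies
\begin{align*}
 \E\norm{\nabla f(z_J)}^2&\le\frac{8D_0}{\Gamma^2}+\frac{96J^2\sigma^2}{KT}
   +O\Big(\frac{L\Gamma(H-1)\sigma^2}{T^2}\Big),\\
 \E f(z_J)-f^\star&\le\frac{2D_0}{\Gamma}+\frac{144\,\Gamma\sigma^2}{KT}
   +O\Big(\frac{L\Gamma^2(H-1)\sigma^2}{T^2}\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $z_j$ be the common iterate at the end of stage $j$. Put $u_0=x^\star$. For $j\ge1$, let
$u_j$ be the result of $N_j$ exact gradient steps of size $\tau_j/N_j$ from $z_{j-1}$. The
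stepsize changes only at synchronization times, so Lemma~\ref{lem:track} applies. Summing it
over stage $j$ gives
\begin{equation}\label{eq:Dj}
 D_j:=\E\norm{z_j-u_j}^2\le\frac{\tau_j^2\sigma^2}{KN_j}+\frac{4\tau_j^3L(H-1)\sigma^2}{N_j^2}
 \le\tau_j^2\Big(\frac{12\min\{j^2,J\}\sigma^2}{KT}
   +\frac{576j^4}{2^j}\cdot\frac{L\Gamma(H-1)\sigma^2}{T^2}\Big).
\end{equation}
Apply Lemma~\ref{lem:gd} on every sample path, with $y_0=z_{j-1}$ and $u=u_{j-1}$. Taking
expectations and summing over $j$ yields
\[
 \E\norm{\nabla f(u_J)}^2\le\sum_{j=0}^{J-1}\frac{D_j}{\tau_{j+1}^2},\qquad
 \E f(u_J)-f^\star\le\sum_{j=0}^{J-1}\frac{D_j}{2\tau_{j+1}} .
\]
To pass from $u_J$ to $z_J$, we use smoothness:
\begin{align*}
 \norm{\nabla f(z_J)}^2&\le2\norm{\nabla f(u_J)}^2+2L^2\norm{z_J-u_J}^2,\\
 f(z_J)-f^\star&\le f(u_J)-f^\star+\tfrac1{2L}\norm{\nabla f(u_J)}^2+L\norm{z_J-u_J}^2
   \le2(f(u_J)-f^\star)+L\norm{z_J-u_J}^2 .
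\end{align*}
Set $\tau_0=\Gamma$. Since $\tau_{j+1}=\tau_j/2$ and $L\le1/\tau_J$, we obtain
\[
 \E\norm{\nabla f(z_J)}^2\le8\sum_{j=0}^J\frac{D_j}{\tau_j^2},\qquad
 \E f(z_J)-f^\star\le2\sum_{j=0}^J\frac{D_j}{\tau_j}.
\]
Insert~\eqref{eq:Dj}, bounding $\min\{j^2,J\}$ by $J$ in the first sum and by $j^2$ in the
second. The claims follow from $\sum_{j\ge1}j^22^{-j}=6$ and $\sum_{j\ge1}j^42^{-j}<\infty$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}.}
The cool-down starts at a time $T_0\ge2T/3$. Before that time $\eta_t\le1/(2L)$, and
$(1-\mu\eta_t)\eta_{t-1}^2\le\eta_t^2$ because $A_t^2-4A_t\le(A_t-1)^2\le A_{t-1}^2$.
Let $a_t=\E\norm{\bar x_t-x^\star}^2$. Lemma~\ref{lem:track} with $y_t\equiv x^\star$ gives
$a_{t+1}\le(1-4/A_t)a_t+\delta_t$ for $t<T_0$. Define
\[
 b_t=\frac{8\sigma^2}{\mu^2KA_t}+\frac{128L(H-1)\sigma^2}{\mu^3A_t^2}.
\]
Then $\delta_t=2b_t/A_t$ for $t<T_0$, and therefore
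\[
 \Big(1-\frac4{A_t}\Big)b_t+\delta_t=\Big(1-\frac2{A_t}\Big)b_t
 \le\Big(\frac{A_t}{A_t+1}\Big)^2b_t\le b_{t+1}.
\]
By induction, $a_{T_0}\le a_0\prod_{t<T_0}(1-4/A_t)+b_{T_0}$. At least $T/3$ of the factors
equal $1-1/(2\kappa)$, and $A_{T_0}\ge T/3$. Hence
\[
 a_{T_0}\le a_0e^{-T/(6\kappa)}+\frac{24\sigma^2}{\mu^2KT}+\frac{1152\,\kappa(H-1)\sigma^2}{\mu^2T^2}.
\]
Now apply Lemma~\ref{lem:cool} with $D_0=a_{T_0}$ and $\Gamma=1/\mu$. \hfill$\Box$

\section{An Illustration}\label{sec:example}

The gain in~\eqref{eq:grad} cannot be obtained by a better analysis of the stepsizes and the
output used in~\cite{stich}. Consider the function on $\R^2$ given by
\begin{equation}\label{eq:example}
 f(v,v')=\frac L4v^2+\frac L4\max\{v,0\}^2+\frac\mu2v'^2,\qquad f_{1,2}=f\pm\sigma v,
\end{equation}
started at $x_0=x^\star=0$. Piecewise quadratics of this kind are used
in~\cite{wood20,glasgow} to exhibit the bias of SGD.

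\begin{proposition}\label{prop:example}
Let $\kappa$ exceed a sufficiently large absolute constant, and let $a\ge16\kappa$ and
$T\ge2a$. Run~\eqref{eq:alg} on~\eqref{eq:example} with $H=1$ and $\eta_t=\frac4{\mu(a+t)}$.
Let $\hat x_T$ be the average of $\bar x_0,\dots,\bar x_{T-1}$ with weights $(a+t)^2$. Then
\[
 \E\norm{\nabla f(\hat x_T)}^2=\Omega\Big(\frac{\kappa\sigma^2}{KT}\Big),\qquad
 \E f(\hat x_T)-f^\star=\Omega\Big(\frac{\sigma^2}{\mu KT}\Big).
\]
\end{proposition}

The iterates stay on the line $v'=0$, where $f-f^\star\le\norm{\nabla f}^2/L$. So on this
problem the method of Theorem~\ref{thm:main}, also with $H=1$, is better by a factor
$\Omega(\kappa/\log^2\kappa)$ in the objective gap as well as in the squared gradient.

\section{A Lower Bound for All Methods}\label{sec:lower}

A \emph{stochastic first-order method with $N$ queries} is a possibly randomized algorithm that
chooses $N$ points one after another and then outputs a point $\hat x$. After choosing $x$, it
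receives $(i,f_i(x),\nabla f_i(x))$ for a fresh uniform index $i$, which it cannot select.
With $N=KT$ this includes all methods in which $K$ workers draw $T$ samples each, with any
amount of communication.

\begin{theorem}\label{thm:lower}
There are absolute constants $c,\kappa_0>0$ with the following property. Let $\mu,\sigma>0$,
$\kappa=L/\mu\ge\kappa_0$ and $N\ge\log^2\kappa$. There are $d$ and $n$ such that, for every
stochastic first-order method with $N$ queries, some $L$-smooth, $\mu$-strongly convex
$f=\frac1n\sum_if_i$ on $\R^d$ satisfies~\eqref{eq:var} everywhere, has
$\norm{\nabla f(0)}\le\sigma$, and forces
\[
 \Pr\bigg[\norm{\nabla f(\hat x)}^2\ge
 c\,\frac{\sigma^2}N\Big(\frac{\log\kappa}{\log\log\kappa}\Big)^2\bigg]\ge\frac12 .
\]
\end{theorem}

The proof is in Appendix~\ref{app:lower}; here is the idea. The hard function has $m$ levels at
rapidly shrinking scales, which requires $\kappa=m^{O(m)}$. Each level is a smoothed maximum of
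a list of pieces, and its gradient is essentially a probability vector on the active pieces.
With $k_j$ active pieces, level $j$ contributes at least $1/k_j$ to the squared gradient. A
small gradient thus requires $\sum_j1/k_j\le1$, and hence $\sum_jk_j\ge m^2$. We make the list
of level $j+1$ start at the position where the progress of level $j$ ends. The $m^2$ positions
must then be discovered one after another. At any point only a part of the gradient of constant
norm has to be hidden, so each discovery costs $\Omega(\sigma^2)$ queries.

\section{Conclusion}

With a cool-down of the stepsize, local SGD makes the squared gradient as small as
$O(\sigma^2\log^2(2\kappa)/(KT))$, in a number of rounds that does not grow with $T$. It keeps
its rate for the objective gap and adapts to the curvature near the minimizer. No stochastic
first-order method improves the worst-case gradient bound by more than a factor
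$O((\log\log\kappa)^2)$.

We have not removed this last factor. It arises because consecutive scales in our hard function
differ by a power of $m$, whereas those of the cool-down differ by a factor two. The lower bound
also uses high dimension and non-convex components, and the rate may be better without these.
Finally, Lemma~\ref{lem:cool} uses the algorithm only through the tracking
bound~\eqref{eq:Dj}. This suggests studying asynchronous and decentralized variants in the same
way.

\begin{thebibliography}{99}\small
\bibitem{az} Z.~Allen-Zhu. How to make the gradients small stochastically: Even faster convex and nonconvex SGD. \emph{NeurIPS}, 2018.
\bibitem{ags} L.~Ambrosio, N.~Gigli, G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.
\bibitem{arjevani} Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, B.~Woodworth. Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.
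\bibitem{brezis} H.~Br\'ezis. \emph{Op\'erateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert}. North-Holland, 1973.
\bibitem{carmon} Y.~Carmon, J.~Duchi, O.~Hinder, A.~Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{foster} D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, B.~Woodworth. The complexity of making the gradient small in stochastic convex optimization. \emph{COLT}, 2019.
\bibitem{ge} R.~Ge, S.~Kakade, R.~Kidambi, P.~Netrapalli. The step decay schedule: A near optimal, geometrically decaying learning rate procedure for least squares. \emph{NeurIPS}, 2019.
\bibitem{glasgow} M.~Glasgow, H.~Yuan, T.~Ma. Sharp bounds for federated averaging (local SGD) and continuous perspective. \emph{AISTATS}, 2022.
\bibitem{jain} P.~Jain, D.~Nagaraj, P.~Netrapalli. Making the last iterate of SGD information theoretically optimal. \emph{COLT}, 2019.
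\bibitem{khaled} A.~Khaled, K.~Mishchenko, P.~Richt\'arik. Tighter theory for local SGD on identical and heterogeneous data. \emph{AISTATS}, 2020.
\bibitem{kolo} A.~Koloskova, N.~Loizou, S.~Boreiri, M.~Jaggi, S.~U.~Stich. A unified theory of decentralized SGD with changing topology and local updates. \emph{ICML}, 2020.
\bibitem{ny} A.~Nemirovski, D.~Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{nesterov} Y.~Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.
\bibitem{patel} K.~K.~Patel, R.~Islamov, S.~U.~Stich, A.~Lucchi, E.~Gorbunov, L.~Wang. What's in a smoothness constant? Tighter rates for local SGD with bounded second-order heterogeneity. arXiv:2607.14731, 2026.
\bibitem{spir} A.~Spiridonoff, A.~Olshevsky, I.~Paschalidis. Communication-efficient SGD: From local SGD to one-shot averaging. \emph{NeurIPS}, 2021.
\bibitem{stich} S.~U.~Stich. Local SGD converges fast and communicates little. \emph{ICLR}, 2019. arXiv:1805.09767.
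\bibitem{sk} S.~U.~Stich, S.~P.~Karimireddy. The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates. \emph{JMLR}, 2020.
\bibitem{taylor} A.~Taylor, F.~Bach. Stochastic first-order methods: Non-asymptotic and computer-aided analyses via potential functions. \emph{COLT}, 2019.
\bibitem{wood21} B.~Woodworth, B.~Bullins, O.~Shamir, N.~Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. \emph{COLT}, 2021.
\bibitem{wood20} B.~Woodworth, K.~K.~Patel, S.~U.~Stich, Z.~Dai, B.~Bullins, H.~B.~McMahan, O.~Shamir, N.~Srebro. Is local SGD better than minibatch SGD? \emph{ICML}, 2020.
\bibitem{ws} B.~Woodworth, N.~Srebro. Tight complexity bounds for optimizing composite objectives. \emph{NeurIPS}, 2016.
\bibitem{yuan} H.~Yuan, T.~Ma. Federated accelerated stochastic gradient descent. \emph{NeurIPS}, 2020.
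\end{thebibliography}

\appendix

\section{Missing Proofs for the Convergence Result}\label{app:upper}

We use two standard facts~\cite[Section~2.1]{nesterov}. If $f$ is $L$-smooth and $\mu$-strongly
convex with $\mu\ge0$, and $\Delta=\nabla f(x)-\nabla f(y)$, then
\begin{align}
 \lin{x-y,\Delta}&\ge\max\big\{\mu\norm{x-y}^2,\ \tfrac1L\norm\Delta^2\big\},\label{eq:coco}\\
 f(x)&\ge f(y)+\lin{\nabla f(y),x-y}+\tfrac1{2L}\norm\Delta^2 .\label{eq:interp}
\end{align}

\begin{proof}[\bf Proof of Lemma~\ref{lem:dev}]
The claim is trivial for $t\in\I$. Otherwise let $t'<t$ be the last synchronization time, so
that $t-t'\le H-1$. Let $y_s$, $s\ge t'$, be gradient descent with stepsizes $\eta_s$ from
$y_{t'}=\bar x_{t'}$. Fix $k$ and put $e_s=\E\norm{x_s^k-y_s}^2$, so $e_{t'}=0$.

By~\eqref{eq:coco}, $\norm{x-y-\eta\Delta}^2\le(1-\mu\eta)\norm{x-y}^2$ for $\eta\le1/L$. As the
noise is conditionally centered,
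$e_{s+1}\le(1-\mu\eta_s)e_s+\eta_s^2\sigma^2$ for $t'\le s<t$. Induction and the condition on
the stepsizes give $e_{s+1}\le(s+1-t')\eta_s^2\sigma^2$. The same condition gives
$\eta_{t-1}^2\le2\eta_t^2$, because $\mu\eta_t\le\frac12$. Thus
$e_t\le2(H-1)\eta_t^2\sigma^2$. Finally,
$\sum_k\norm{x_t^k-\bar x_t}^2\le\sum_k\norm{x_t^k-y_t}^2$.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:track}]
Let $\Delta_k=\nabla f(x_t^k)-\nabla f(y_t)$ and $P_k=\lin{x_t^k-y_t,\Delta_k}$. In both cases
of~\eqref{eq:alg},
\[
 \bar x_{t+1}-y_{t+1}=\Big(\bar x_t-y_t-\frac{\eta_t}K\sum_k\Delta_k\Big)
  -\frac{\eta_t}K\sum_k\big(\nabla f_{i_t^k}(x_t^k)-\nabla f(x_t^k)\big).
\]
Given the past, the terms of the last sum are independent and centered. They add at most
$\eta_t^2\sigma^2/K$ to the expected squared norm. By Jensen's inequality, the squared norm of
the first bracket is at most
\[
 \norm{\bar x_t-y_t}^2+\frac{\eta_t}K\sum_k
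 \Big(-2P_k+2\lin{x_t^k-\bar x_t,\Delta_k}+\eta_t\norm{\Delta_k}^2\Big).
\]
By~\eqref{eq:coco}, $\eta_t\norm{\Delta_k}^2\le P_k/2$ and
$2\lin{x_t^k-\bar x_t,\Delta_k}\le2L\norm{x_t^k-\bar x_t}^2+P_k/2$. Also
$\frac1K\sum_kP_k\ge\mu\norm{\bar x_t-y_t}^2$. So the last display is at most
\[
 (1-\mu\eta_t)\norm{\bar x_t-y_t}^2+\frac{2\eta_tL}K\sum_k\norm{x_t^k-\bar x_t}^2 .
\]
Take expectations and use Lemma~\ref{lem:dev}.
\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:gd}]
Write $g_t=\nabla f(y_t)$. Convexity, \eqref{eq:interp} and $1/L\ge\eta$ give
\begin{equation}\label{eq:descent}
 \eta\norm{g_t}^2\ge f(y_t)-f(y_{t+1})
 \ge\eta\lin{g_{t+1},g_t}+\frac\eta2\norm{g_t-g_{t+1}}^2
 =\frac\eta2\big(\norm{g_t}^2+\norm{g_{t+1}}^2\big).
\end{equation}
Hence
\begin{equation}\label{eq:mono}
 \norm{g_{t+1}}^2\le\norm{g_t}^2,\qquad f(y_{t+1})+\eta\norm{g_{t+1}}^2\le f(y_t).
\end{equation}
Using convexity and then~\eqref{eq:descent},
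\begin{align}
 \norm{y_{t+1}-u}^2&\le\norm{y_t-u}^2-2\eta\big(f(y_t)-f(u)\big)+\eta^2\norm{g_t}^2\notag\\
 &\le\norm{y_t-u}^2-2\eta\big(f(y_{t+1})-f(u)\big)-\eta^2\norm{g_{t+1}}^2 .\label{eq:dist}
\end{align}
Add to~\eqref{eq:dist} the two inequalities~\eqref{eq:mono}, multiplied by $t^2\eta^2$ and
$2t\eta$ respectively. The result is $V_{t+1}\le V_t$, where
\[
 V_t=t^2\eta^2\norm{g_t}^2+2t\eta\big(f(y_t)-f(u)\big)+\norm{y_t-u}^2 .
\]
So $V_N\le\norm{y_0-u}^2$, which contains the second claim. The first claim follows because
\[
 2\tau\big(f(y_N)-f(u)\big)+\norm{y_N-u}^2
 \ge2\tau\lin{\nabla f(u),y_N-u}+\norm{y_N-u}^2\ge-\tau^2\norm{\nabla f(u)}^2 .\qedhere
\]
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:local}]
By Markov's inequality, $x=\bar x_T$ satisfies
$\norm{\nabla f(x)}^2\le\epsilon^2/\delta<\nu^2\varrho^2/4$ with probability at least
$1-\delta$. Convexity gives $f(x)-f^\star\le\norm{\nabla f(x)}\norm{x-x^\star}$. If
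$\norm{x-x^\star}>\varrho$, it also gives $f(x)-f^\star\ge\frac{\nu\varrho}2\norm{x-x^\star}$,
a contradiction. Therefore $\norm{x-x^\star}^2\le2(f(x)-f^\star)/\nu$, and so
$f(x)-f^\star\le2\norm{\nabla f(x)}^2/\nu$.
\end{proof}

\begin{proof}[\bf Proof of Corollary~\ref{cor:convex}]
Use Lemma~\ref{lem:cool} with $D_0=R^2$ and $\Gamma=4R/\epsilon$, so that
$8D_0/\Gamma^2=\epsilon^2/2$. For $T$ of the stated order we have $L\Gamma\le T/32$, and each of
the other two terms is at most $\epsilon^2/4$.
\end{proof}

\section{Missing Proof for the Illustration}

\begin{proof}[\bf Proof of Proposition~\ref{prop:example}]
Let $v_t$ and $\hat v$ be the first coordinates of $\bar x_t$ and $\hat x_T$. Then
$v_{t+1}=(1-\eta_th_t)v_t-\eta_t\xi_t$. Here $h_t\in\{L/2,L\}$ is determined by $v_t$, and
$\xi_t$ is symmetric and independent of $v_t$, with $\E\xi_t^2=\sigma^2/K$ and
$\E\xi_t^4\le3\sigma^4/K^2$. Put $\lambda_t=\eta_tL\le\frac14$ and
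$s_t^2=\eta_t\sigma^2/(KL)$. We get
\begin{gather*}
 (1-2\lambda_t)\E v_t^2+\lambda_ts_t^2\le\E v_{t+1}^2\le(1-\lambda_t/2)\E v_t^2+\lambda_ts_t^2,\\
 \E v_{t+1}^4\le(1-\lambda_t/2)\E v_t^4+6\lambda_ts_t^2\,\E v_t^2+3\lambda_t^2s_t^4 .
\end{gather*}
Since $s_{t+1}^2\ge(1-\lambda_t/8)s_t^2$ for $\kappa\ge2$, induction gives
$\E v_t^2\le4s_t^2$ and $\E v_t^4\le108s_t^4$. Since $s_t$ decreases, we also have
$\E v_t^2\ge\frac12s_t^2\big(1-\prod_{l<t}(1-2\lambda_l)\big)$. For $t\ge a$ this is at least
$s_t^2/4$, because then $\sum_{l<t}\lambda_l\ge2\kappa$. H\"older's inequality now gives
$\E|v_t|\ge(\E v_t^2)^{3/2}(\E v_t^4)^{-1/2}=\Omega(s_T)$ for $T/2\le t<T$.

Let $w_t=(a+t)^2$ and $S=\sum_{t<T}w_t\ge T^3/3$. The derivative of $f$ in $v$ is
$\frac{3L}4v+\frac L4|v|$, so
\[
 \frac{3L}4\,\E\hat v+\frac L{4S}\sum_{t<T}w_t\E|v_t|
 =\frac1S\sum_{t<T}\frac{\mu(a+t)^3}4\big(\E v_t-\E v_{t+1}\big).
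\]
Sum by parts, using $v_0=0$ and $|\E v_t|\le2s_T\sqrt{(a+T)/(a+t)}$. This shows that the
right-hand side is $O(\mu s_T)$ in absolute value. The second term on the left is
$\Omega(Ls_T)$. For large $\kappa$ we conclude that $|\E\hat v|=\Omega(s_T)$. Both claims follow
from $\norm{\nabla f(\hat x_T)}\ge L|\hat v|/2$ and $f(\hat x_T)\ge L\hat v^2/4$.
\end{proof}

\section{Missing Proof for the Lower Bound}\label{app:lower}

We fix two $C^\infty$ functions on $\R$. The \emph{step} $\theta$ is nondecreasing, equals $0$
on $(-\infty,1]$ and equals $1$ on $[2,\infty)$. The \emph{ramp} $r$ is convex and vanishes on
$(-\infty,\frac12]$. It satisfies $r'(1)\ge\frac12$ and $r''\ge1$ on $[1,2]$, and $r''$ has
compact support. In particular $r'$ and $r''$ are bounded, $(r')^2\le2\norm{r''}_\infty r$, and
$r(u)\le2$ implies $u\le5$.

For a vector $v$, let
\[
 \smax(v)=\max_p\big\{\lin{p,v}-\tfrac12\norm p^2\big\},
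\]
where $p$ ranges over probability vectors. This function is convex, $1$-smooth and nondecreasing
in each entry. Its gradient is the maximizer $p$. If $p_s>0$, optimality gives
$v_s-p_s\ge v_{s'}-p_{s'}$ for all $s'$. Thus
\begin{equation}\label{eq:active}
 p_s>0\quad\Longrightarrow\quad v_s>v_{s'}-1\ \text{ for all }s' .
\end{equation}

\subsection{A chain across scales}

The coordinates $z_{j,s}$ below have a \emph{level} $j\in[m]$ and a \emph{position} $s\in[Q]$.

\begin{lemma}\label{lem:chain}
Let $m\ge2$ and $Q=m^2$. There are $\beta>0$ and a convex function
$F\colon\R^{m\times Q}\to\R$ that is $m^{O(1)}$-Lipschitz and $m^{O(m)}$-smooth, with the
following properties. Write
$Z_\ell=\{z:|z_{j,s}|<\beta\text{ for all $j$ and all }s>\ell\}$.
\begin{enumerate}[label=(\alph*)]
\item If $0\le\ell<Q$ and $z\in Z_\ell$, then $\partial_{j,s}F(z)=0$ for all $j$ and
$s>\ell+1$, and $\sum_j|\partial_{j,\ell+1}F(z)|\le2$.
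\item If $z\in Z_{Q-1}$, then $\norm{\nabla F(z)+z}\ge\frac1{10}$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Construction.} For $y\in\R^{m\times Q}$, define the progress of the first $j$ levels by
\[
 M_j(y)=\sum_{s=1}^Q\Big(1-\prod_{i\le j}\prod_{s'\ge s}\big(1-\theta(y_{i,s'})\big)\Big),
 \qquad M_0=0,\quad M_{-1}=-2 .
\]
It is nondecreasing in $j$. If $y_{j,s}\ge2$, then $M_j\ge s$. If all entries at positions
beyond $\ell$ are at most $1$, then $M_j\le\ell$. For $j\in[m]$ and $s\in[Q]$ put
\[
 b_{j,s}(y)=(4Q+8)\,\theta(s+1-M_{j-1})\,\theta(M_{j-1}-M_{j-2})-4s-4 .
\]
This offset depends only on the levels $i<j$, and
\begin{equation}\label{eq:gap4}
 b_{j,s}=b_{j,s+1}+4\qquad\text{if }M_{j-1}+1\le s<Q .
\end{equation}
There is $B=m^{O(1)}$ that bounds the norms of the gradients and Hessians of all $b_{j,s}$
everywhere. Let $v_j\in\R^{Q+1}$ have the entries $v_{j,0}=0$ and $v_{j,s}=b_{j,s}-y_{j,s}$, and
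let $p_j=\nabla\smax(v_j)$. We call $s$ \emph{active} at level $j$ if $p_{j,s}>0$. Define
\[
 \varphi_j(y)=\smax(v_j)+\sum_sr(-y_{j,s})+B\,R_j(y),\qquad
 R_j(y)=\sum_{i<j}\sum_sr(y_{i,s}).
\]
For a number $\rho\le\frac12$ chosen below, set
\[
 F(z)=\sum_{j=1}^m\rho^j\varphi_j(y),\qquad y_{j,s}=z_{j,s}/\rho^j,\qquad\beta=\rho^m/2 .
\]

\emph{Convexity.} The Hessian of $b_{j,s}$ vanishes outside the rows and columns $(i,s')$ with
$i<j$ and $y_{i,s'}\in[1,2]$. On these coordinates $r''\ge1$. So $v_{j,s}+BR_j$ is convex for
every $s\in\{0,\dots,Q\}$. Consequently
\[
 \smax(v_j)+BR_j=\max_p\Big\{\sum_{s=0}^Qp_s(v_{j,s}+BR_j)-\tfrac12\norm p^2\Big\}
\]
is convex, and so are $\varphi_j$ and $F$.

\emph{Derivatives.} For $i>j$, the derivative $\partial\varphi_i/\partial y_{j,s}$ is $O(B)$,
and it vanishes if $y_{j,s}\le\frac12$. Therefore
\begin{equation}\label{eq:partial}
 \partial_{j,s}F(z)=-p_{j,s}-r'(-y_{j,s})+e_{j,s},\qquad
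 |e_{j,s}|=O(B\rho),\qquad e_{j,s}=0\text{ if }y_{j,s}\le\tfrac12 .
\end{equation}
Choose $\rho=m^{-C}$, with an absolute constant $C$ so large that always
\begin{equation}\label{eq:rho}
 |e_{j,s}|+\rho(4Q+1)\le\zeta:=\frac1{10\sqrt{mQ}} .
\end{equation}
By~\eqref{eq:partial}, $F$ is $O(\sqrt{mQ})$-Lipschitz. Each $\varphi_j$ is $m^{O(1)}$-smooth in
$y$, so $F$ is smooth with constant $m^{O(1)}\rho^{-2m}=m^{O(m)}$.

\emph{Proof of (a).} For $s>\ell$ we have $|y_{j,s}|<\frac12$, and so
$\partial_{j,s}F=-p_{j,s}$. All $M_j$ are at most $\ell$. For $s>\ell+1$, \eqref{eq:gap4} gives
$v_{j,s}\le v_{j,\ell+1}-3$, so $s$ is not active, by~\eqref{eq:active}.

It remains to show that $\ell+1$ is active at no more than two levels. Suppose it is active at
level $j$. Then $v_{j,\ell+1}>v_{j,0}-1=-1$. This forces $\theta(M_{j-1}-M_{j-2})>0$, and hence
$M_{j-1}>M_{j-2}+1$. There are two cases.
\begin{itemize}
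\item If $M_{j-1}>\ell-1$, then $M_{j-2}<\ell-1<M_{j-1}$.
\item If $M_{j-1}\le\ell-1$, then $\ell\ge1$, and~\eqref{eq:active} and~\eqref{eq:gap4} give
$y_{j,\ell}>y_{j,\ell+1}+3\ge2$. So $M_{j-1}\le\ell-1<M_j$.
\end{itemize}
Since $M_j$ is monotone in $j$, each case occurs for at most one $j$.

\emph{Proof of (b).} Let $g=\nabla F(z)+z$, and suppose that $\norm g<\frac1{10}$. If some
$y_{j,s}<-1$, then~\eqref{eq:partial} gives $g_{j,s}\le-\frac12+\zeta$, which is impossible. So
all $y_{j,s}\ge-1$. If $s\ge1$ is active at level $j$, then $v_{j,s}>-1$, and so
$y_{j,s}\le4Q+1$. By~\eqref{eq:partial} and~\eqref{eq:rho} we then have
$g_{j,s}\le-p_{j,s}+\zeta$. It follows that
\begin{equation}\label{eq:psmall}
 \sum_{j=1}^m\sum_{s=1}^Qp_{j,s}^2\le\big(\norm g+\zeta\sqrt{mQ}\big)^2\le\frac1{25}.
\end{equation}

Let $k_j$ be the number of active indices at level $j$. We show by induction on $j$ that
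\begin{equation}\label{eq:ind}
 p_{j,0}=0,\qquad k_j\ge25,\qquad M_j\ge M_{j-1}+k_j/2 .
\end{equation}
We have $M_{j-1}-M_{j-2}\ge2$, by definition if $j=1$ and by the induction hypothesis otherwise.
Since $M_{j-1}\le Q-1$, we get $b_{j,Q}=4$ and $v_{j,Q}>3$. Hence the index $0$ is not active.
No position $s\le M_{j-1}$ is active either, since there $b_{j,s}\le-8$ and $v_{j,s}\le-7$.
Thus $p_j$ is a probability vector on $k_j$ positions larger than $M_{j-1}$. This gives
$\sum_{s\ge1}p_{j,s}^2\ge1/k_j$, and $k_j\ge25$ follows from~\eqref{eq:psmall}. The largest
active position $s$ satisfies $s-1>M_{j-1}+k_j-2$. By~\eqref{eq:active} and~\eqref{eq:gap4},
$y_{j,s-1}>y_{j,s}+3\ge2$. Therefore $M_j\ge s-1\ge M_{j-1}+k_j/2$, which
proves~\eqref{eq:ind}.

Now~\eqref{eq:psmall} gives $\sum_j1/k_j\le\frac1{25}$. By the Cauchy--Schwarz inequality,
\[
 m^2=Q\ge M_m\ge\frac12\sum_jk_j\ge\frac{m^2}{2\sum_j1/k_j}\ge\frac{25}2m^2,
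\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Fix $m\ge2$ with $Q=m^2\le N$, and take $F$ and $\beta$ from Lemma~\ref{lem:chain}. We first
build an instance with $\mu=1$ and rescale it at the end.

\paragraph{The objective.} Let $\Lambda=m^{O(1)}$, $\Lambda\ge1$, be a Lipschitz constant of
$F$. Let $U\in\R^{d\times mQ}$ have orthonormal columns $u_{j,s}$. Define
\[
 h(x)=F(0)+3\Lambda\big(\sqrt{1+\norm x^2}-5\big),\quad
 \Phi(z,x)=\smax\big(F(z),h(x)\big)+\tfrac12\norm x^2,\quad
 f(x)=\Phi(U^\top x,x).
\]
The function $f$ is $1$-strongly convex. Both $\Phi$ and $f$ are $L'$-smooth with $L'=m^{C_1m}$,
for an absolute constant $C_1\ge2$.

Let $\norm z\le\norm x$. If $\norm x\le3$, then $h(x)<F(z)-1$. If $\norm x>8$, then
$h(x)>F(z)+1$. By~\eqref{eq:active}, only the larger argument of $\smax$ matters in these two
cases. So $\nabla f(x)=U\nabla F(U^\top x)+x$ for $\norm x\le3$. Lemma~\ref{lem:chain}(a) with
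$\ell=0$ gives $\norm{\nabla f(0)}\le2$. Strong convexity then gives $\norm{\nabla f(x)}\ge1$
for $\norm x>3$. Together with Lemma~\ref{lem:chain}(b), this shows
\begin{equation}\label{eq:big}
 \norm{\nabla f(x)}\ge\tfrac1{10}\qquad\text{if }\norm x>3\text{ or }U^\top x\in Z_{Q-1}.
\end{equation}

\paragraph{The components.} Choose $\alpha>0$ with $5\alpha<\beta$ and
$5\alpha L'\sqrt{mQ}\le1$. Define
\[
 E_s(z)=\sum_j\sum_{s'\ge s}r\big(|z_{j,s'}|/\alpha\big),\qquad
 \chi_s=\theta(E_s),\qquad\Pi(z)_{j,s}=\chi_s(z)\,z_{j,s},
\]
and let $f^-(x)=\Phi(\Pi(U^\top x),x)$. The smooth map $\Pi$ erases the final positions of $z$
when all their entries are tiny. We claim that
\begin{equation}\label{eq:hidden}
 \norm{\nabla f(x)-\nabla f^-(x)}^2\le C_2\qquad\text{for all }x,
\end{equation}
with an absolute constant $C_2\ge1$.

Let $z=U^\top x$, and let $\ell$ be the number of positions $s$ with $E_s(z)\ge2$. Note that
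$E_s$ is nonincreasing in $s$. For $s\le\ell$ we have $\chi_s=1$ and $\nabla\chi_s=0$. For
$s>\ell$ we have $E_s<2$, so the properties of $r$ give $|z_{j,s}|\le5\alpha$ and
$\norm{\nabla\chi_s}=O(1/\alpha)$. Hence $\Pi(z)\in Z_\ell$ and
\[
 \norm{\nabla\Phi(z,x)-\nabla\Phi(\Pi(z),x)}\le5\alpha L'\sqrt{mQ}\le1 .
\]
The vector $q=\nabla_z\Phi(\Pi(z),x)$ is $\nabla F(\Pi(z))$ times a number in $[0,1]$. By
Lemma~\ref{lem:chain}(a), $\sum_j\sum_{s>\ell}|q_{j,s}|\le2$. The Jacobian $D\Pi$ therefore
satisfies
\[
 \norm{D\Pi(z)^\top q-q}\le\sum_j\sum_{s>\ell}|q_{j,s}|\big(1+|z_{j,s}|\,\norm{\nabla\chi_s}\big)=O(1).
\]
The chain rule and the last two displays prove~\eqref{eq:hidden}.

Let $n=\lceil4N/Q\rceil$, so that $4\le n\le5N/Q$. Put
\[
 f_1=f^-+n(f-f^-),\qquad f_2=\dots=f_n=f^- .
\]
These functions are differentiable and average to $f$. By~\eqref{eq:hidden}, the variance of
$\nabla f_i(x)$ is at most $C_2n$.

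\paragraph{What a query reveals.} Let $U^{(\ell)}$ be $U$ with the columns at positions beyond
$\ell$ replaced by zero. Call $x$ \emph{$\ell$-blind} if $\norm x>8$, or if
$|\lin{u_{j,s},x}|<\alpha/2$ for all $j$ and all $s>\ell$. In a neighborhood of an $\ell$-blind
point:
\begin{enumerate}[label=(\roman*)]
\item $f^-$ does not change when $U$ is replaced by $U^{(\ell)}$ or by $U^{(\ell+1)}$;
\item $f$ does not change when $U$ is replaced by $U^{(\ell+1)}$.
\end{enumerate}
Indeed, for $\norm x>8$ neither function depends on $U$. In the other case, the entries of
$z=U^\top x$ beyond position $\ell$ contribute nothing to any $E_s$ and are erased by $\Pi$,
which gives~(i). By Lemma~\ref{lem:chain}(a), the restriction of $F$ to the open convex set
$Z_\ell$ does not depend on the entries beyond position $\ell+1$, which gives~(ii).

\paragraph{Random rotation.} Draw $U$ uniformly among matrices with orthonormal columns,
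independently of the random seed of the algorithm and of the indices $i_1,\dots,i_N$. Let
$\ell_t$ be the number of $t'<t$ with $i_{t'}=1$. Consider an auxiliary run in which query $t$
is answered with the component $f_{i_t}$ built from $U^{(\ell_{t+1})}$ in place of $U$. Denote
its queries by $x_1,\dots,x_N$ and its output by $x_{N+1}$.

Condition on the seed and the indices. Then $x_t$ is a function of $U^{(\ell_t)}$. Given
$U^{(\ell_t)}$, each remaining column $u$ is uniform on the unit sphere of a subspace of
dimension at least $d-mQ$. If $\norm{x_t}\le8$, the conditional mean of $\lin{u,x_t}^2$ is thus
at most $64/(d-mQ)$. By Markov's inequality and a union bound, the probability that some $x_t$
is not $\ell_t$-blind is at most
\[
 \frac{256\,(N+1)\,mQ}{\alpha^2(d-mQ)} .
\]
Choose $d$ so large that this is at most $\frac14$. If every $x_t$ is $\ell_t$-blind, then (i),
(ii) and induction on $t$ show that the true run coincides with the auxiliary run. Moreover,
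$\Pr[\ell_{N+1}\ge Q]\le N/(nQ)\le\frac14$. So with probability at least $\frac12$ the true
output $\hat x$ is $(Q-1)$-blind, and then $\norm{\nabla f(\hat x)}\ge\frac1{10}$
by~\eqref{eq:big}. As this holds on average over $U$, it holds for some fixed $U$.

\paragraph{Scaling.} Let $m$ be the largest integer with $m^{C_1m}\le\kappa$. For
$\kappa\ge\kappa_0$ we have $m\ge2$ and $m=\Omega(\log\kappa/\log\log\kappa)$. Also
$m\le\log\kappa$, so $Q\le N$ as required. Put $\gamma^2=\sigma^2/(C_2n)$ and replace each
$f_i$ by $x\mapsto(\gamma^2/\mu)f_i(\mu x/\gamma)$. An algorithm for the rescaled problem
yields one for the original problem, and all gradients are multiplied by $\gamma$. The new
objective is $\mu$-strongly convex and $L$-smooth, satisfies~\eqref{eq:var}, and has
$\norm{\nabla f(0)}\le2\gamma\le\sigma$. With probability at least $\frac12$,
\[
 \norm{\nabla f(\hat x)}^2\ge\frac{\gamma^2}{100}\ge\frac{\sigma^2m^2}{500\,C_2N}.
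\]
This proves the theorem. \hfill$\Box$

\end{document}
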